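# Glauber Dynamics for Ising Model from a Random Start on Dense Graph Sequences and Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** On dense graphs converging to a graphon $W$, the Glauber dynamics for the ferromagnetic Ising model has exponential worst-case mixing time when $\beta\lambda_1(W)>1$. We show that if $W$ is connected, then for every such fixed $\beta$ the dynamics started from a uniformly random configuration mixes in $\Theta(n\log n)$ steps, even in the presence of metastable states. If the minimum degree is linear, the upper bound persists for $\beta$ up to $\sqrt n/\mathrm{polylog}(n)$, and it can fail at $\beta=\sqrt n$. The upper bounds follow from a criterion, in terms of the two largest eigenvalues, that also covers sparse graphs. For a $d$-regular graph with coupling $\beta/d$, fixed $\beta>1$ and normalized second eigenvalue $\rho$, it suffices that $d\ge n^{\theta}\,\mathrm{polylog}(n)$, where $\theta=(\beta\rho-1)_+/(\beta-1)$. Weighted examples show that the exponent in the criterion is optimal for large $\beta$.

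**Keywords and phrases** Ising model, Glauber dynamics, graphons, phase ordering, metastability

## 1 Introduction

Acharyya and Štefankovič [1] determined when the Glauber dynamics for the Ising model is fast on a convergent sequence of dense graphs. It mixes in $O(n\log n)$ steps if $\beta\lambda_1(W)<1$ and needs $e^{\Omega(n)}$ steps if $\beta\lambda_1(W)>1$. The second statement concerns the worst initial configuration. A simulation typically starts from independent random spins, which in physical terms is a quench from infinite temperature. This start is symmetric between the plus and minus phases, so the barrier between them is no longer an obstacle.

Other barriers remain. A graph with communities can have many long-lived states in which different communities carry different signs. Our question is whether the quench avoids them. We prove that it does for every connected graphon and every fixed $\beta>1/\lambda_1(W)$. Thus the largest eigenvalue governs mixing from the worst start, while mixing from a random start is controlled by the second eigenvalue. We extend this to sparse graphs and to very low temperatures, and give examples showing where it ends.

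The reason is a race between eigenvectors. Initially the local fields are small, so the dynamics amplifies the initial noise almost linearly. The top eigenvector has constant sign and grows fastest. If it takes over before the other directions become large, then the local fields all acquire the same sign, up to a small error, and monotonicity drives the chain into a pure phase. The proof has two main difficulties. The nonlinear terms must be controlled even when the initial local fields are polynomially larger than the signal. We must also show that the phases reached in this way carry almost all of the Gibbs measure.

## 2 Background

### 2.1 Ferromagnetic Ising Model

Let $V$ have $n$ elements. A *coupling matrix* $J$ is a symmetric nonnegative $V\times V$ matrix with zero diagonal. The Ising measure on $\{-1,+1\}^V$ is
$$\mu(\sigma)\propto\exp\left(\tfrac12\sigma^{T}J\sigma\right).$$
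As in [1], a dense graph with adjacency matrix $A$ at inverse temperature $\beta$ corresponds to $J=(\beta/n)A$. The vector $h=J\sigma$ is the *local field*.

We write $J(v,S)=\sum_{u\in S}J_{uv}$, $J(S,T)=\sum_{v\in S}J(v,T)$ and $\deg(v)=J(v,V)$. Inequalities between vectors, and functions such as $\tanh$ and $\min$, are taken coordinatewise. A scalar added to a vector is added to each coordinate.

### 2.2 Glauber Dynamics

One step picks a uniformly random vertex $v$ and sets its spin to $+1$ with probability $(1+\tanh h_v)/2$, and to $-1$ otherwise. Let $\mathrm{dist}(N)$ be the total variation distance from $\mu$ after $N$ steps, when the initial configuration is uniformly random. It is non-increasing in $N$. Put
$$\tau_{\rm unif}=\min\{N:\mathrm{dist}(N)\le 1/4\}.$$

In the proofs we use the continuous-time chain $X_t$, in which each vertex is updated at rate one. With $h(t)=JX_t$,
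$$dX_t=(\tanh h(t)-X_t)\,dt+dM_t. \tag{1}$$
The coordinates of the martingale $M$ have jumps of size $2$ and never jump together. The predictable quadratic variation of $M_v$ grows at rate $2(1-X_t(v)\tanh h_v(t))\le4$.

The *standard coupling* of two chains uses the same update times and the same uniform random variables. After an update at $v$, the chains disagree at $v$ with probability $|\tanh h_v-\tanh h'_v|/2$.

We use Freedman's inequality [7, 20] in the following form. *If a martingale started at zero has jumps at most $b$ and predictable quadratic variation $O(b^2\log n)$, then its maximum absolute value is $O(b\log n)$, except with probability $n^{-20}$.*

### 2.3 Graphons

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$, and $G_n\to W$ denotes convergence in cut distance [18]. The graph $G_n$ has $n$ vertices. The largest eigenvalue of the integral operator with kernel $W$ is $\lambda_1(W)$. The graphon is *connected* if $\int_{S\times S^c}W>0$ for every $S$ of measure strictly between $0$ and $1$.

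### 2.4 Spectral Parameters

Let $\lambda\ge\lambda_2\ge\cdots$ be the eigenvalues of $J$, ordered by value and not by absolute value. Let $\varphi\ge0$ be an eigenvector for $\lambda$ with $\sum_v\varphi_v^2=n$, and write $\varphi(S)=\sum_{v\in S}\varphi_v$. For $\lambda>1$ define
$$\nu=\max_v\sum_uJ_{uv}^2,\qquad \theta=\frac{(\lambda_2-1)_+}{\lambda-1},\qquad \Delta=\nu\left(\frac{n}{\lambda^2}\right)^{\theta}.$$
The initial local fields have size about $\sqrt\nu$. In the linearized dynamics, the top eigenvector has to be amplified by a factor $\sqrt n/\lambda$ to produce fields of order one. During that time the other directions are amplified by at most $(\sqrt n/\lambda)^\theta$. So $\sqrt\Delta$ measures their size at the end of the race.

▶ **Definition 1** (Balanced Couplings). For $K\ge1$, the matrix $J$ is *$K$-balanced* if for every vertex $v$,
$$\varphi_v\le K\qquad\text{and}\qquad \deg(v)\le K\lambda\varphi_v+\tfrac14 .$$

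The second condition says that a vertex on which $\varphi$ is negligible has only weak interactions. A matrix with constant row sums is $1$-balanced.

### 2.5 Random-Cluster Representation

The measure $\mathrm{FK}(J)$ gives an edge set $\omega$ probability proportional to $2^{k(\omega)}\prod_{e\in\omega}(e^{2J_e}-1)$, where $k(\omega)$ is the number of connected components, called clusters. We use these standard facts [12].

1. Giving the clusters independent uniform signs produces a sample from $\mu$.
2. Given any information about the other edges, $e$ is open with probability between $\tanh J_e$ and $2J_e$. Note that $\tanh x\ge1-e^{-x}$ for $x\ge0$.
3. $\mathrm{FK}(J)$ is stochastically increasing in $J$.
4. Suppose each edge is replaced by two parallel edges, with couplings $J'_e$ and $J''_e$. The union of the two layers then has law $\mathrm{FK}(J'+J'')$.

## 3 Main Results and Related Works

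### 3.1 Results for Mixing Time

▶ **Theorem 2.** *Let $W$ be a connected graphon and let $G_n\to W$.*

1. *For every fixed $\beta$ with $\beta\lambda_1(W)>1$ we have $\tau_{\rm unif}=\Theta(n\log n)$. Moreover, $\mathrm{dist}(\lceil Cn\log n\rceil)\to0$ for some $C=C(W,\beta)$.*
2. *Suppose also that the minimum degree of $G_n$ is $\Omega(n)$, and fix $\varepsilon>0$. There is $C$ such that $\mathrm{dist}(\lceil Cn\log n\rceil)\to0$ for every sequence $\beta=\beta_n$ with*
$$\frac{1+\varepsilon}{\lambda_1(W)}\le\beta\le\frac{\sqrt n}{(\log n)^{C}}.$$

The upper bounds are consequences of the next theorem, which assumes neither density nor convergence.

▶ **Theorem 3.** *For every $K\ge1$ and $\varepsilon>0$ there is $C$ with the following property. For any sequence of $K$-balanced coupling matrices with $n\to\infty$,*
$$\lambda\ge1+\varepsilon\qquad\text{and}\qquad\Delta\le(\log n)^{-30},$$
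*we have $\mathrm{dist}(\lceil Cn\log n\rceil)\to0$.*

For regular graphs we can substitute $\lambda=\beta$ and $\nu=\beta^2/d$.

▶ **Corollary 4.** *Fix $\beta>1$. Consider $d$-regular graphs with coupling $\beta/d$ on every edge and second largest adjacency eigenvalue $\rho d$. Put $\theta=(\beta\rho-1)_+/(\beta-1)$. If $d\ge n^{\theta}(\log n)^{31}$, then $\tau_{\rm unif}=O(n\log n)$.*

**Remark (critical case).** Together with [1], Theorem 2 gives $\tau_{\rm unif}=O(n\log n)$ for a connected graphon at every fixed $\beta\ne1/\lambda_1(W)$. We do not treat the critical value.

On the complete graph, low-temperature mixing modulo the global spin flip is known from Levin, Luczak and Peres [16] and Ding, Lubetzky and Peres [6]. Blanca, Gheissari and Zhang [3] study random starts for the mean-field Potts model. Gheissari and Sinclair [9] prove fast mixing from a random ground state on tori and on random regular graphs. Phase ordering from biased starts is proved by Gheissari, Sly and Sohn [11] and Li and Sly [17] on random regular graphs, and by Gheissari and Sly [10] on $\mathbb Z^2$. For mixing within a phase, see also [8, 19]. In Theorems 2 and 3 the start has no bias, and the graph may have competing local orders.

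Several ideas in the proof are classical. Escape from an unstable equilibrium by amplification of noise was analyzed in [5] and, for Kac potentials, in [4]. Deriving concentration from a coupling is a standard method [14]. The last step of Section 7 uses sprinkling, as in [2].

### 3.2 Results for Sharpness

Fix $0<\rho<1$. Divide $V$ into blocks of size $k$, and for $u\ne v$ put
$$J_{uv}=\beta\left(\frac{\rho}{k}\,\mathbf 1\{u,v\text{ lie in the same block}\}+\frac{1-\rho}{n}\right). \tag{2}$$
This matrix is $1$-balanced and has $\nu=\Theta(\beta^2/k)$. If there are at least two blocks, its top two eigenvalues are $\beta-O(\beta/k)$ and $\rho\beta-O(\beta/k)$.

▶ **Theorem 5.** *There are $\beta_0,c>0$, depending only on $\rho$, such that the following holds for every fixed $\varepsilon>0$. For the couplings (2) with $\beta\ge\beta_0$ and $k\ge\beta^2(\log n)^{30}$, if $\Delta\ge n^{\varepsilon}$ then $\mathrm{dist}(\lfloor e^{ck}\rfloor)\to1$.*

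For instance, fix $\beta\ge\beta_0$ and let $k=n^{\delta+o(1)}$ with $0<\delta<1$. The random start mixes in $O(n\log n)$ steps if $\delta>(\rho\beta-1)/(\beta-1)$. It needs $e^{\Omega(k)}$ steps if the reverse strict inequality holds. In both cases, every assignment of signs to the blocks with equally many of each sign persists for $e^{\Omega(k)}$ steps with high probability (Lemma 16).

The exponent $1/2$ in Theorem 2 is also optimal.

▶ **Theorem 6.** *There are regular graphs $G_n$ of degree $3n/4-1$, converging to a connected graphon, and a constant $c>0$, such that $\mathrm{dist}(\lfloor e^{cn}\rfloor)\ge c$ for all large $n$ divisible by $4$ and all $\beta\ge\sqrt n$.*

## 4 Organization

In Sections 5 to 7 we assume the hypotheses of Theorem 3 and take $n$ large. The constants $c,C>0$ depend only on $K$ and $\varepsilon$, and may change from line to line. "W.h.p." means with probability $1-o(1)$. We write $\ell=\log n$, $\alpha=\lambda-1$ and
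$$\mathcal G_+=\{\sigma: J\sigma\ge\ell^{-7}\varphi-\ell^{-8}\},\qquad \mathcal G_-=-\mathcal G_+,\qquad\mathcal G=\mathcal G_+\cup\mathcal G_-.$$
Since $\varphi(V)\le n$, every $\sigma\in\mathcal G_+$ satisfies $\langle\varphi,J\sigma\rangle\ge(\ell^{-7}-\ell^{-8})n$. Hence $\mathcal G_+$ and $\mathcal G_-$ are disjoint.

Section 5 shows that the random start reaches $\mathcal G$. Section 6 shows that two chains started in $\mathcal G_+$ coalesce. Section 7 shows that $\mu(\mathcal G)\to1$. Section 8 proves Theorems 2 and 3, and Section 9 proves Theorems 5 and 6. Four auxiliary lemmas are proved in the Appendix.

## 5 Escape from the Disordered State

We first record consequences of the hypotheses.

▶ **Lemma 7.** *We have $\lambda^2\le n\nu$, $\ \nu\le\ell^{-30}$ and $\lambda_2\le(1-4/\ell)\lambda$. Moreover, $(J/\lambda)^j\mathbf 1\le C$ for all $j\ge0$.*

Let $E_s=e^{s(J-I)}$, a matrix with nonnegative entries. The next lemma bounds the fluctuations of the nonlinear chain by those of its linearization.

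▶ **Lemma 8.** *Let $J$ be any coupling matrix, let $X_0$ be uniform, and let $t=O(\ell)$. Suppose that $F(-\sigma)=-F(\sigma)$, and that flipping the spin at $u$ changes $F$ by at most $2a_u$. Then, except with probability $n^{-20}$,*
$$|F(X_t)|\le C\ell\max_{s\le t}\|E_sa\|_2 .$$

Define $t_1$ by
$$\lambda n^{-1/2}e^{\alpha t_1}=\ell^{-6}.$$
By Lemma 7 and $\alpha\ge c\lambda$, we have $0<t_1\le C\ell/\lambda$.

▶ **Proposition 9.** *If $X_0$ is uniform, then $X_{t_1}\in\mathcal G$ w.h.p.*

**Proof.** Let $\Pi$ be the orthogonal projection onto $\varphi^\perp$, and let $e_v$ be a coordinate vector. For $s\le t_1$,
$$\|\Pi E_sJe_v\|_2\le\sqrt\nu\,e^{\theta\alpha t_1}\le\sqrt\Delta\le\ell^{-15}. \tag{3}$$
The component of $E_sJe_v$ along $\varphi$ has norm $\lambda\varphi_vn^{-1/2}e^{\alpha s}$. Hence
$$\|E_sJe_v\|_2\le C\ell^{-6}. \tag{4}$$
Apply Lemma 8 to $F(\sigma)=(J\sigma)_v$ for each $v$. For each fixed $s\le t_1$, except with probability $n^{-19}$,
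$$\|h(s)\|_\infty\le\chi:=C\ell^{-5}. \tag{5}$$

Put $\psi(x)=x-\tanh x$. Multiplying (1) by $J$ and integrating gives
$$h(t_1)=\underbrace{E_{t_1}JX_0+\int_0^{t_1}E_{t_1-s}J\,dM_s}_{L}\;-\;\underbrace{\int_0^{t_1}E_{t_1-s}J\psi(h(s))\,ds}_{R}.$$

**The nonlinear term.** Let $\tilde\psi$ equal $\psi$ on $[-\chi,\chi]$ and be extended by constants outside this interval. It is odd and $\chi^2$-Lipschitz. For fixed $s$ and $v$, consider
$$F(\sigma)=\big(E_{t_1-s}J\tilde\psi(J\sigma)\big)_v .$$
This function satisfies the hypothesis of Lemma 8 with $a=\chi^2JE_{t_1-s}Je_v$. By (4), $\|E_{s'}a\|_2\le C\chi^2\lambda\ell^{-6}$ for $s'\le s$. Lemma 8 and (5) therefore show that, except with probability $2n^{-19}$, the integrand of $R$ at time $s$ has sup norm at most $C\lambda\ell^{-15}$.

The integrand is always at most $n^2$, because $\lambda\le\sqrt n$ and $e^{\alpha t_1}\le\sqrt n$. By Markov's inequality, the exceptional times contribute at most $1/n$ w.h.p. Since $\lambda t_1\le C\ell$, we obtain $\|R\|_\infty\le C\ell^{-14}$ w.h.p.

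**The linear term.** Each coordinate of $\Pi L$ is the final value of a martingale, obtained by revealing the coordinates of $X_0$ and then running the chain. By (3) and Freedman's inequality, $\|\Pi L\|_\infty\le C\ell^{-14}$ w.h.p. The remaining component of $L$ is $\ell^{-6}Z\varphi$, where
$$Z=n^{-1/2}\Big(\langle\varphi,X_0\rangle+\int_0^{t_1}e^{-\alpha s}\,d\langle\varphi,M_s\rangle\Big).$$
This martingale has jumps at most $2K/\sqrt n$. By (5), its predictable quadratic variation is
$$1+(1-e^{-2\alpha t_1})/\alpha+o(1)$$
in probability. The deterministic part lies in $[1,1+1/\varepsilon]$. By the martingale central limit theorem [13], every subsequence has a further subsequence along which $Z$ converges to a normal variable of variance at least $1$. So $|Z|\ge1/\ell$ w.h.p.

We have shown that $\|h(t_1)-\ell^{-6}Z\varphi\|_\infty\le C\ell^{-14}$ and $|Z|\ge1/\ell$ w.h.p. This implies $X_{t_1}\in\mathcal G$. ◀

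## 6 Mixing within a Phase

Throughout this section $X_0$ is an arbitrary element of $\mathcal G_+$, and $z=\ell^{-8}$. Define
$$\zeta(t)=\int_0^te^{-(t-s)}J\,dM_s,\qquad g(t)=h(t)-\zeta(t).$$
By (1), the path $g$ is continuous and solves
$$g'=J\tanh(g+\zeta)-g. \tag{6}$$
On a unit time interval, the increment of $(JM)_v$ has jumps at most $2\sqrt\nu$ and predictable quadratic variation at most $4\nu$. Apply Freedman's inequality on each such interval, integrate by parts, and sum the geometric weights. Except with probability $n^{-10}$,
$$\|\zeta(t)\|_\infty\le C\ell\sqrt\nu\le z\qquad\text{for all }t\le\ell^2. \tag{7}$$

▶ **Lemma 17A is not needed; the growth of the fields is deterministic given (7).** More precisely:

▶ **Lemma 10.** *There are constants $c_1,c_2>0$ with the following property. Let $y(0)=\ell^{-7}$, let $y'=c_2\lambda\min(y,1)$ until $y$ reaches $c_1\lambda$, and let $y$ be constant afterwards. On the event (7),*
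$$h(t)\ge y(t)\varphi-2z\qquad\text{for all }t\le\ell^2.$$

**Proof.** Choose $y_1\in(0,1]$ so that $\tanh(Ky)/K\ge y(1+\varepsilon/2)/(1+\varepsilon)$ on $[0,y_1]$. Put $c_1=\tanh(Ky_1)/(2K)$. Considering $y\le y_1$ and $y>y_1$ separately, we find $c_2>0$ such that
$$\lambda\tanh(Ky)/K-y\ge2c_2\lambda\min(y,1)\qquad\text{for }0\le y\le c_1\lambda. \tag{8}$$

Let $\underline g=y\varphi-z$. Concavity and $\varphi\le K$ give $\tanh(y\varphi)\ge\varphi\tanh(Ky)/K$. Using also $J\mathbf 1\le K\lambda\varphi+1/4$, we get
$$J\tanh(\underline g-z)-\underline g\ \ge\ \big(\lambda\tanh(Ky)/K-y-2K\lambda z\big)\varphi+z/2\ \ge\ \underline g{}' .$$
The last step uses (8) and $z=o(\ell^{-7})$. Since $J\ge0$, the system (6) is cooperative, and $\underline g(0)\le g(0)$. The comparison principle gives $g\ge\underline g$. ◀

By (8), $c_1\lambda\varphi\le J\tanh(c_1\lambda\varphi)$. Iterating $x\mapsto J\tanh x$ downward from $J\mathbf 1$ therefore converges to a vector $b$ with
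$$b=J\tanh b,\qquad b\ge c_1\lambda\varphi.$$
Put $m=\tanh b$.

▶ **Lemma 11.** *There are a diagonal matrix $0\le S\le I$, a vector $c\le w\le2$ and a constant $\gamma>0$ such that $SJw\le(1-2\gamma)w$ and the following hold.*

1. *If $h\ge c_1\lambda\varphi-2z$, then $(m-\tanh h)_+\le S(b-h)_++2z$.*
2. *For each fixed $C'$ there is a diagonal matrix $S'\ge0$ with $S'Jw\le(1-\gamma)w$ such that, whenever $h,h'\ge b-C'z(J\mathbf 1+1)$, we have $|\tanh h-\tanh h'|\le S'|h-h'|$.*

**Proof.** Call $v$ *heavy* if $K\lambda\varphi_v\ge1/4$, and *light* otherwise. A light vertex has $\deg(v)\le1/2$. With $x_0=c_1/(8K)$, a heavy vertex has
$$b_v\ge c_1\lambda\varphi_v\ge2x_0,\qquad \deg(v)\le(2K/c_1)\,b_v .$$

Let $T(x)=\tanh(x)/x$, with $T(0)=1$. There is $\kappa\in(0,1/2)$ such that for all $r\ge2x_0$,
$$\frac{\tanh r-\tanh x_0}{r-x_0}\le(1-\kappa)T(r),\qquad \operatorname{sech}^2((1-\kappa)r)\le(1-\kappa)T(r). \tag{9}$$
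On bounded ranges of $r$ this follows from strict concavity and compactness. As $r\to\infty$, the ratios of the left sides to $T(r)$ tend to $1-\tanh x_0$ and to $0$.

Set $S_v=(1-\kappa)T(b_v)$ for heavy $v$, and $S_v=T(b_v)$ for light $v$. Let $w=m+\vartheta$, where $\vartheta=\min(1,\kappa c_1/(2K))$. Then
$$(SJw)_v=S_vb_v+\vartheta S_v\deg(v).$$
This is at most $m_v$ for heavy $v$, and at most $m_v+\vartheta/2$ for light $v$. So $SJw\le w-\vartheta/2$, and we may take $\gamma=\vartheta/8$.

For part 1, a heavy vertex has $h_v\ge x_0$, and concavity and (9) apply. For a light vertex, use $\tanh x\ge T(b_v)x$ on $[0,b_v]$ together with $h_v\ge-2z$.

For part 2, a heavy vertex has $h_v,h_v'\ge(1-\kappa)b_v$, so by (9) we can take $S'_v=S_v$. At a light vertex both fields are at least $b_v-O(z)$. The slope of $\tanh$ there is at most $\operatorname{sech}^2b_v+O(z)\le S_v+O(z)$. Since $\deg(v)\le1/2$, this increases $(SJw)_v$ by only $O(z)$. ◀

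▶ **Proposition 12.** *Under the standard coupling, two chains started in $\mathcal G_+$ coalesce by time $C\ell$, except with probability $O(1/n)$.*

**Proof.** First consider one chain on the event (7). By Lemma 10, $h\ge c_1\lambda\varphi-2z$ from a time $t_2=O(\log\ell)$ onward. Define
$$p(t_2)=2\cdot\mathbf 1,\qquad p'=(m-\tanh h)_+-p.$$
We have $b-g(t_2)\le2J\mathbf 1+z$. Integrating (6) then gives $b-h\le Jp+2z$ for $t\ge t_2$. By part 1 of Lemma 11,
$$p'\le SJp-p+4z,$$
so $p(t)\le C(e^{-2\gamma(t-t_2)}+z)w$. Hence there is $t_3=O(\log\ell)$ such that
$$h(t)\ge b-C'z(J\mathbf 1+1)\qquad\text{for }t_3\le t\le\ell^2. \tag{10}$$

Now couple two chains. Let $\tau$ be the first time after $t_3$ at which either violates the inequality in (10). Then $\Pr[\tau\le\ell^2]\le2n^{-10}$. Put
$$q_v(t)=\Pr[X_t(v)\ne X'_t(v),\ t<\tau].$$
Part 2 of Lemma 11 gives $q'\le S'Jq-q$. Therefore $q(t)\le Ce^{-\gamma(t-t_3)}w$. At $t=t_3+2\ell/\gamma$ we have $\sum_vq_v(t)=O(1/n)$. ◀

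## 7 Phase Diagram

In this section we prove the following.

▶ **Proposition 13.** $\mu(\mathcal G)\to1$.

The mean-field equation $h=J\tanh h$ may have many stable solutions, and we avoid classifying them. We raise the temperature until only one eigenvalue exceeds $1$, and find a cluster there that is spread over the whole graph. Its existence is an increasing event, so it survives at the original temperature.

Put $\eta=1/\ell$ and $J'=(1+\eta)J/\lambda$. The top eigenvalue of $J'$ is $1+\eta$. By Lemma 7 its other eigenvalues are at most $1-3\eta$. Let
$$\nu'=\max_v\sum_uJ'^{\,2}_{uv}=(1+\eta)^2\nu/\lambda^2 .$$
Then $1/n\le\nu'\le\nu$.

▶ **Lemma 14.** *W.h.p., $\mathrm{FK}(J')$ has a cluster $Q$ such that*
$$J(v,Q)\ge c\lambda\ell^{-5}\varphi_v-C\ell^3\sqrt\nu\qquad\text{for all }v. \tag{11}$$

**Proof.**

**Step 1: a large cluster.** Let $\mathbb E_0$ denote expectation over uniform $\sigma$. Apply the Gibbs variational principle to the product measure with means $s\varphi$, where $s^2=\eta/(4K^2)$. A spin of mean $x$ has relative entropy at most $x^2/2+x^4$ with respect to a uniform spin. Thus
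$$\log\mathbb E_0e^{\sigma^TJ'\sigma/2}\ge\eta s^2n/2-K^2s^4n=\frac{\eta^2n}{16K^2}.$$

Let $B$ be the positive part of the symmetric matrix $\Pi J'$. With a standard Gaussian vector $x$, the bound $\cosh r\le e^{r^2/2}$ gives
$$\mathbb E_0e^{\sigma^TB\sigma/2}=\mathbb E_x\mathbb E_0e^{\langle B^{1/2}x,\sigma\rangle}\le\det(I-B)^{-1/2}\le e^{\operatorname{tr}B/(6\eta)} .$$
Here $\operatorname{tr}B\le\sqrt n\,\|J'\|_F\le n\sqrt\nu=o(\eta^3n)$.

Put $a_0=\eta/(8K)$. If $|\langle\varphi,\sigma\rangle|\le a_0n$, then $\sigma^TJ'\sigma/2\le a_0^2n+\sigma^TB\sigma/2$. Comparing the two estimates, this event has probability at most $e^{-c\eta^2n}$ under the Ising measure for $J'$.

Given the clusters, $\langle\varphi,\sigma\rangle/n$ has second moment at most $\max_Q\varphi(Q)/n$. If this maximum is at most $a_0^2/2$, the event has conditional probability at least $1/2$. Therefore, w.h.p., some cluster $Q$ satisfies
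$$\varphi(Q)\ge a_0^2n/2. \tag{12}$$

**Step 2: the field of a cluster is almost superharmonic.** Explore the cluster $Q$ of a fixed vertex. Process the discovered vertices $u$ in turn, revealing one at a time the edges $uv$ to vertices $v$ that are still undiscovered. Call a reveal *counted* if the edges to $v$ revealed before it have total $J'$-weight less than $\eta/2$. Let $p_{uv}$ be the conditional probability that the revealed edge is open. Then
$$(1-\eta/8)J'_{uv}\le p_{uv}\le2J'_{uv}.$$

For a fixed vertex $x$, the sum
$$\sum_{\text{counted }uv}J'_{xv}\,\big(p_{uv}-\mathbf 1\{uv\text{ is open}\}\big)$$
is a martingale. Its jumps are at most $\sqrt{\nu'}$. Its predictable quadratic variation is at most $2(\eta/2+\sqrt{\nu'})\nu'\le\nu'$. So w.h.p. it is at most $\xi:=C\ell\sqrt{\nu'}$, simultaneously for all $x$ and all starting vertices.

Write $f(v)=J'(v,Q)$. The open counted edges contribute at most $f(x)$ to the sum. For $v\notin Q$, the counted edges to $v$ have total weight at least $\min(f(v),\eta/2)$. Treating the vertices of $Q$ separately, we obtain
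$$J'\min(f,\eta/2)\le\frac{f+\xi}{1-\eta/8}+\frac\eta2f\le(1+\eta)f+2\xi .$$
Let $P=J/\lambda$ and $\bar f=\min(f,\eta\varphi/(2K))$. Then $P\bar f\le f+2\xi$ and $P\bar f\le\eta\varphi/(2K)$. Consequently
$$P\bar f\le\bar f+2\xi. \tag{13}$$

**Step 3: spreading.** Let $j=\lceil\ell^2\rceil$. Iterating (13) and using the last claim of Lemma 7,
$$\big((I+P)/2\big)^j\bar f\le\bar f+Cj\xi .$$
On $\varphi^\perp$ the eigenvalues of $(I+P)/2$ lie in $[0,1-2\eta]$. So the left side differs from $\varphi\langle\varphi,\bar f\rangle/n$ by at most $n^{-3/2}$ in each coordinate. Hence
$$f\ge\varphi\,\langle\varphi,\bar f\rangle/n-C\ell^3\sqrt{\nu'}. \tag{14}$$

Take $Q$ as in (12), and let $Q_1=\{v\in Q:\varphi_v\ge a_0^2/4\}$. Then $\varphi(Q_1)\ge a_0^2n/4$. The vector $f_1=J'\mathbf 1_{Q_1}$ satisfies $f_1\le f$ and $f_1\le8\varphi/a_0^2$. Thus $\bar f\ge c\eta^3f_1$, and
$$\langle\varphi,\bar f\rangle\ge c\eta^3\varphi(Q_1)\ge c\eta^5n.$$
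Substituting in (14) and multiplying by $\lambda/(1+\eta)$ proves (11). ◀

**Proof of Proposition 13.** Realize $\omega\sim\mathrm{FK}(J)$ as the union of two layers $\omega'$ and $\omega''$, with couplings $J'$ and $J''=J-J'\ge cJ$. The layer $\omega'$ stochastically dominates $\mathrm{FK}(J')$. By Lemma 14, w.h.p. it has a cluster $Q$ satisfying (11). Choose one by a fixed rule, and let $\hat Q$ be the cluster of $\omega$ containing it. We show that all other clusters of $\omega$ are small.

Condition on $\omega'$ and on the edges of $\omega''$ that do not meet $Q$. This determines the components of $\omega$ restricted to $V\setminus Q$. Such a component $D$ has no $\omega''$-edge to $Q$ with probability at most $e^{-J''(D,Q)}$. So w.h.p.
$$J(D,Q)\le C\ell\qquad\text{for every cluster }D\ne\hat Q. \tag{17}$$

Next, explore any cluster $D$ of $\omega$ as in Step 2. Each revealed edge $e$ is open with conditional probability at most $2J_e$. Hence
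$$\exp\Big(\tfrac12\#\{\text{open revealed edges}\}-2(\sqrt e-1)\sum_{e\text{ revealed}}J_e\Big)$$
is a supermartingale. Exactly $|D|-1$ revealed edges are open. Markov's inequality and a union bound show that, w.h.p., every cluster satisfies
$$|D|\le3\sum_{v\in D}\deg(v)+7\ell. \tag{18}$$

By balancedness and (11), $\deg(v)\le C\ell^5J(v,Q)+0.3$ for all $v$. With (17) and (18), this gives $|D|\le C\ell^6$ for every $D\ne\hat Q$.

By Cauchy–Schwarz, $\sum_{D\ne\hat Q}J(v,D)^2\le C\ell^6\nu$ for every $v$. Now give the clusters independent signs. By Hoeffding's inequality, w.h.p. the clusters other than $\hat Q$ contribute at most $C\ell^4\sqrt\nu$ to the absolute value of each local field. If $s$ is the sign of $\hat Q$, then (11) gives
$$s\,J\sigma\ge c\ell^{-5}\varphi-C\ell^{-11}.$$
So $\sigma\in\mathcal G$. ◀

## 8 Bounds for the Mixing Time

**Proof of Theorem 3.** The discrete chain is independent of the update times, and w.h.p. there are at most $Cn\ell$ updates before time $t_1$. By Proposition 9 and averaging, there is a deterministic $N_1\le Cn\ell$ such that the law $\pi$ after $N_1$ steps satisfies $\pi(\mathcal G)=1-o(1)$.

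Both $\pi$ and $\mu$ are invariant under the global spin flip. By Proposition 13, each gives mass $1/2-o(1)$ to $\mathcal G_+$ and to $\mathcal G_-$. So we can couple samples from $\pi$ and $\mu$ to lie in the same one of these sets w.h.p.

By Proposition 12 and symmetry, the chains started from these samples coalesce w.h.p. within $Cn\ell$ further steps. The second chain is stationary, which proves the theorem. ◀

To pass to graphons we need the following spectral facts.

▶ **Lemma 15.** *Let $G_n\to W$ with $W$ connected, and let $J=(\beta/n)A_{G_n}$. Then $\lambda/\beta\to\lambda_1(W)>0$ and $\limsup\lambda_2/\lambda<1$. For every $\iota>0$ there is $c>0$ such that, for large $n$, at most $\iota n$ vertices have $\varphi_v<c$.*

**Proof of Theorem 2.** From $\lambda\varphi=J\varphi$ we get $\varphi\le\beta/\lambda=O(1)$. Also $\nu\le\beta^2/n$, and $\theta\le(\lambda_2)_+/\lambda$ is bounded away from $1$. Hence
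$$\Delta=O\big((\beta^2/n)^{1-\theta}\big).$$
This is at most $\ell^{-30}$ in both parts of the theorem, provided $C$ in part 2 is large. It remains to check the degree condition in Definition 1.

In part 1, apply Lemma 15 with $\iota=1/(4\beta)$. Splitting the neighbors $u$ of $v$ according to whether $\varphi_u\ge c$ gives $\deg(v)\le\lambda\varphi_v/c+1/4$.

In part 2, let the minimum degree be at least $c_0n$, and take $\iota=c_0/2$. Then $\lambda\varphi_v\ge\beta c_0c/2\ge(c_0c/2)\deg(v)$. The constants do not depend on $\beta$. Theorem 3 now gives both upper bounds.

For the lower bound in part 1, apply Lemma 8 to $F(\sigma)=\langle\varphi,J\sigma\rangle/n$ at time $t=t_1/2$. It gives $|F(X_t)|\le n^{-1/5}$ w.h.p., so $X_t\notin\mathcal G$ w.h.p. By Proposition 13, the law of $X_t$ is at distance $1-o(1)$ from $\mu$. W.h.p. at least $nt/2$ updates occur by time $t$, and $\mathrm{dist}$ is non-increasing. Hence $\tau_{\rm unif}\ge nt/2=\Omega(n\log n)$. ◀

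## 9 Counterexamples

For $U\subseteq V$, let $x_U(t)$ be the average spin in $U$, and let $H_U(t)$ be the average of $\tanh h_v(t)$ over $U$. By (1),
$$x_U(t)=e^{-t}x_U(0)+\int_0^te^{-(t-r)}H_U(r)\,dr+\zeta_U(t), \tag{19}$$
where $\zeta_U$ is the corresponding stochastic integral. For $0<s\le1$ put
$$L_s(t)=se^{-t}+1-e^{-t}.$$
The following estimate, proved in the Appendix, holds for any coupling matrix and any initial state. *For every $\eta>0$ there are $c,C>0$ such that*
$$\Pr\big[\,|\zeta_U(t)|>2\eta L_s(t)\text{ for some }t\le e^{c|U|}\,\big]\le Ce^{-cs|U|}. \tag{20}$$

### 9.1 Example of Slow Mixing when $\Delta$ is Large

Consider the couplings (2). In this subsection constants depend only on $\rho$. Write $x_i$ for the average spin of block $i$, and $\bar x=x_V$. Let $\eta=\rho/32$, and choose $A\ge1$ with $\tanh(A\rho/4-1)\ge1-\eta$.

▶ **Lemma 16.** *Let $\beta\ge A$, $k\ge\beta^2\ell^{30}$ and $s=A/\beta$. Suppose that initially $|\bar x|\le\eta s$. Suppose also that there are sets $I_+$ and $I_-$, each containing at least a fraction $1/2-\eta$ of the blocks, with $\pm x_i\ge s$ for $i\in I_\pm$. Then w.h.p., for all $t\le e^{ck}$,*
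$$\pm x_i(t)\ge L_s(t)/2\quad(i\in I_\pm),\qquad|\bar x(t)|\le8\eta L_s(t). \tag{21}$$

**Proof.** W.h.p. the event in (20) occurs for none of the blocks and not for $V$. As long as (21) holds, every vertex $v$ in a block of $I_\pm$ has
$$\pm h_v\ge\beta L_s(\rho/2-8\eta)-\beta/k\ge A\rho/4-1 .$$
Hence $\pm\tanh h_v\ge1-\eta$ at these vertices, and $|H_V|\le3\eta$. By (19), $\pm x_i\ge(1-3\eta)L_s$ and $|\bar x|\le5\eta L_s$, up to and including the first time at which (21) could fail. These bounds are strictly stronger than (21), so it does not fail. ◀

**Proof of Theorem 5.** Put $\theta_0=(\rho\beta-1)/(\beta-1)$ and $\Delta_0=(\beta^2/k)(n/\beta^2)^{\theta_0}$. The hypothesis $\Delta\ge n^\varepsilon$ forces at least two blocks. Then $\theta=\theta_0+O(1/k)$, so $\Delta_0=\Theta(\Delta)$. Since $\Delta_0\le n/k$, the number of blocks tends to infinity.

Let $Y$ be the chain with coupling $\rho\beta/k$ inside blocks and no coupling between them. Start it at $X_0$, and use the standard coupling with $X$. The blocks of $Y$ are independent. For $\beta_0$ large, each satisfies the hypotheses of Theorem 3 with $K=\varepsilon=1$ and with $k$ in place of $n$.

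Apply Proposition 9 and Lemma 10 to one block. They give a deterministic time
$$t_*\le\frac{\log(\sqrt k/\beta)}{\rho\beta-1}+\frac{C\log\ell}{\beta}$$
at which its average spin has absolute value at least $2A/\beta$, with probability $1-o(1)$. By symmetry and independence, w.h.p. a fraction $1/2-o(1)$ of the blocks do so with each sign. Moreover,
$$\beta n^{-1/2}e^{(\beta-1)t_*}\le\ell^C\Delta_0^{-1/(2\theta_0)}\le n^{-\varepsilon/3}. \tag{22}$$

By Lemma 8, $\mathbb E|\bar x(t)|\le C\ell n^{-1/2}e^{(\beta-1)t}$ for $t\le t_*$. The probability $p(t)=\Pr[X_t(v)\ne Y_t(v)]$ does not depend on $v$, and
$$p'\le(\rho\beta-1)p+\beta\big(\mathbb E|\bar x|+1/n\big),\qquad p(0)=0.$$
Integrating gives $p(t_*)\le C\ell n^{-1/2}e^{(\beta-1)t_*}$. By (22), both $p(t_*)$ and $\mathbb E|\bar x(t_*)|$ are $o(1/\beta)$. Markov's inequality shows that $X_{t_*}$ satisfies the hypotheses of Lemma 16 w.h.p.

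Thus w.h.p. $|\bar x|\le1/4$ throughout $[t_*,t_*+e^{ck}]$. This interval w.h.p. contains update number $\lfloor e^{ck}\rfloor$. On the other hand, comparison with the all-plus configuration gives
$$\mu(|\bar x|\le1/2)\le2^ne^{-3(1-\rho)\beta n/8},$$
which tends to zero when $\beta_0$ is large. ◀

### 9.2 Example of Slow Mixing at $\beta\ge\sqrt n$

**Proof of Theorem 6.** Divide $V$ into four equal groups $V_1,\dots,V_4$. Join all pairs of distinct vertices except those between $V_1$ and $V_3$ and those between $V_2$ and $V_4$. These graphs converge to a connected step graphon.

Let $(s_1,s_2,s_3,s_4)=(+,+,-,-)$ and $u_i=s_ix_{V_i}$. Each group is adjacent to one other group of the same sign and one of the opposite sign. So for $v\in V_i$ and suitable indices $i',i''$,
$$s_ih_v\ge\frac\beta4(u_i+u_{i'}-u_{i''})-\frac\beta n .$$

Put $s=100/\sqrt n$. By the central limit theorem, with probability bounded away from zero all $u_i(0)$ lie in $[0.95s,1.05s]$. While all $u_i$ lie in $[0.8L_s,1.2L_s]$, we have $s_ih_v\ge\beta L_s/20\ge5$, and hence $s_iH_{V_i}\in[0.99,1]$.

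Apply (19), and (20) with $\eta=0.01$. As in Lemma 16, conditionally on such a start, w.h.p. all $u_i$ stay in $[0.9L_s,1.1L_s]$ until time $e^{cn}$. In particular $|x_V|\le1/2$ during this time.

A configuration with $|x_V|\le1/2$ has at least $n/4$ vertices of the minority sign. Each of them has at least $n/4$ neighbors of the majority sign. Therefore $\mu(|x_V|\le1/2)\le2^ne^{-\beta n/8}\to0$, which completes the proof. ◀

## References

1. R. Acharyya and D. Štefankovič. Glauber dynamics for Ising model on convergent dense graph sequences. *APPROX/RANDOM 2017*, 23:1–23:22.
2. M. Ajtai, J. Komlós and E. Szemerédi. Largest random component of a $k$-cube. *Combinatorica*, 2, 1982.
3. A. Blanca, R. Gheissari and X. Zhang. Mean-field Potts and random-cluster dynamics from high-entropy initializations. *SODA*, 2025.
4. A. De Masi, E. Orlandi, E. Presutti and L. Triolo. Glauber evolution with Kac potentials III. Spinodal decomposition. *Nonlinearity*, 9, 1996.
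5. A. De Masi, E. Presutti and M. E. Vares. Escape from the unstable equilibrium in a random process with infinitely many interacting particles. *Journal of Statistical Physics*, 44, 1986.
6. J. Ding, E. Lubetzky and Y. Peres. Censored Glauber dynamics for the mean field Ising model. *Journal of Statistical Physics*, 137, 2009.
7. D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3, 1975.
8. A. Galanis and D. Štefankovič. Low-temperature sampling via equilibrium disagreements. arXiv:2611.08416, 2026.
9. R. Gheissari and A. Sinclair. Low-temperature Ising dynamics with random initializations. arXiv:2106.11296, 2021.
10. R. Gheissari and A. Sly. Rapid phase ordering of Ising dynamics on $\mathbb Z^2$. arXiv:2605.08052, 2026.
11. R. Gheissari, A. Sly and Y. Sohn. Rapid phase ordering for Ising and Potts dynamics on random regular graphs. Preprint, 2025.
12. G. Grimmett. *The Random-Cluster Model*. Springer, 2006.
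13. J. Jacod and A. Shiryaev. *Limit Theorems for Stochastic Processes*, Chapter VIII. Springer, second edition, 2003.
14. J.-R. Chazottes, P. Collet and F. Redig. Coupling, concentration inequalities, and stochastic dynamics. *Journal of Mathematical Physics*, 49, 2008.
15. C. Borgs, J. Chayes, L. Lovász, V. Sós and K. Vesztergombi. Convergent sequences of dense graphs I. *Advances in Mathematics*, 219, 2008.
16. D. Levin, M. Luczak and Y. Peres. Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability. *Probability Theory and Related Fields*, 146, 2010.
17. Z. Li and A. Sly. Improved rapid phase ordering for Ising and Potts dynamics on random regular graphs. arXiv:2610.27673, 2026.
18. L. Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.
19. V. Paliy and Y. Sohn. Rapid mixing within a phase for Ising models. arXiv:2610.23777, 2026.
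20. S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Annals of Statistics*, 23, 1995.

## 10 Appendix

### 10.1 Proof of Lemma 7

We have $\lambda^2\le\|J\|_F^2\le n\nu$. Hence $(\lambda^2/n)^{1-\theta}\le\Delta\le\ell^{-30}$. This forces $\lambda^2<n$, so $\nu\le\Delta$. It also forces $1-\theta\ge30(\log\ell)/\ell$. Therefore, for large $n$,
$$\lambda-\lambda_2\ge(1-\theta)(\lambda-1)\ge4\lambda/\ell .$$
Finally, balancedness gives $(J/\lambda)\mathbf 1\le K\varphi+1/4$. By induction, $(J/\lambda)^j\mathbf 1\le K\varphi\sum_{i<j}4^{-i}+4^{-j}\le2K^2+1$. ◀

### 10.2 Proof of Lemma 8

Run the standard coupling from two configurations that differ only at $u$. Since $\tanh$ is $1$-Lipschitz, the vector $p$ of disagreement probabilities satisfies $p'\le Jp-p$. Hence $p(s)\le E_se_u$. Writing $\mathcal P_s$ for the semigroup of the chain, flipping $u$ therefore changes $\mathcal P_sF$ by at most $2(E_sa)_u$.

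Consider the Doob martingale of $F(X_t)$ that first reveals the coordinates of $X_0$ and then follows $\mathcal P_{t-s}F(X_s)$. It starts at zero, because $F$ is odd and the law of $X_t$ is symmetric. With $b=\max_{s\le t}\|E_sa\|_2$, its jumps are at most $2b$ and its predictable quadratic variation is at most $(1+4t)b^2$. Freedman's inequality completes the proof. ◀

### 10.3 Proof of Lemma 15

The vertices can be ordered so that the step graphons of $G_n$ converge to $W$ in cut norm [15]. For uniformly bounded kernels, this implies convergence of the integral operators in the $L^2$ operator norm [18].

Since $W\ge0$, the absolute value of a top eigenfunction is again a top eigenfunction. Its positive and negative parts therefore lie in the top eigenspace too. If a nonnegative top eigenfunction vanishes exactly on a set $S$, then $W=0$ almost everywhere on $S\times S^c$. By connectivity, $S$ is null. So every top eigenfunction has one strict sign almost everywhere, and $\lambda_1(W)$ is simple.

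The operator is compact and nonzero, so $\lambda_1(W)$ is positive and isolated. Norm convergence now gives both eigenvalue claims. It also shows that the step functions representing $\varphi$ converge in $L^2$ to the positive normalized eigenfunction, which implies the last claim. ◀

### 10.4 Proof of the Estimate (20)

Let $k=|U|$ and $M_U=\sum_{v\in U}M_v$. For $|a|\le1$, the process $\exp(aM_U(t)-Ca^2kt)$ is a supermartingale. Given $\eta'>0$, take $|a|$ to be a small multiple of $\eta'$. The maximal inequality gives
$$\Pr\big[\,|M_U(t)|>\eta'k(s+t)\text{ for some }t\ge0\,\big]\le2e^{-c'sk},$$
where $c'>0$ depends only on $\eta'$.

Since $\zeta_U(t)=k^{-1}\int_0^te^{-(t-r)}\,dM_U(r)$, integration by parts gives $|\zeta_U(t)|\le2\eta'(s+t)$ outside this event. This handles $t\le1$, where $s+t\le3L_s(t)$.

For $t\ge1$ we have $L_s(t)\ge1/2$. Apply the same bound with $s=1$, restarting at each integer time up to $e^{c'k/2}$. A union bound and summation of the geometric weights give $|\zeta_U(t)|\le C\eta'$ throughout, except with probability $Ce^{-c'k/2}$. Taking $\eta'$ to be a small multiple of $\eta$ proves (20). ◀
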